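\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bX}{\mathbb X}
\newcommand{\bY}{\mathbb Y}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bS}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbf P}
\newcommand{\cT}{\mathcal T}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\s}{\mathbf s}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Adaptive Interference Coordination over Channels with Varying State and at Precision $n^{-1/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the capacity theorem of Mylonakis, Stavrou and Skoglund for communication over a finite compound channel under state-dependent bounds on the expected variational distance between the interference type and a target. First, we let the state change at every channel use, provided that the type of the state sequence lies in a given closed set, which need not be convex. For deterministic codes whose average error probability vanishes on some neighborhood of this set, we determine the capacity at every fixed precision. Second, we let the precision be $(\delta+o(1))/\sqrt n$ with a prescribed constant $\delta$. We determine the capacity at this scale for every finite compound channel, and for varying states whenever the targets concerned have a common pre-image of full support. Unlike the known theorem, both extensions can require codewords of several types. In each we give a channel of positive capacity on which constant-composition codes achieve no positive rate.
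\end{abstract}

\section{Introduction}

A transmitter disturbs devices other than its intended receiver, and limiting this disturbance costs rate. Bandemer and El Gamal \cite{bandemer} measured the disturbance by mutual information. Blasco-Serrano, Thobaben and Skoglund \cite{serrano}, building on empirical coordination \cite{cuff}, instead required the type of the interference to converge to a target, and found the single-user capacity. Cervia, Oechtering and Skoglund \cite{cervia} studied a strong coordination version.

The closest work to ours is that of Mylonakis, Stavrou and Skoglund \cite{mss}. They consider a compound channel whose state $s$ is unknown to both terminals and constant over the block. In state $s$ the receiver sees the input through a channel $J_s$, and an external observer sees it through a channel $W_s$. Following \cite{fidelity}, the expected variational distance $V$ between the observed type and a target $Q$ must be at most a constant $\Delta_s$. Their main result \cite[Theorem 3]{mss} is that the capacity equals
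\begin{equation}
\max_{P:\ V(Q,PW_s)\le \Delta_s\ \forall s}\ \min_s I(P,J_s). \label{eq:old}
\end{equation}

In this work, neither the state nor the precision has to be constant. The state sequence is arbitrary, subject to its type lying in a closed set $\cT$. It may depend on the code but not on the message. This covers the compound channel, the arbitrarily varying channel (AVC) with or without a cost bound \cite{cn}, and the compound AVC \cite{cavc}. For each state type we may ask for a fixed precision $\Delta$, or for precision $\delta/\sqrt n$, which is the order of the random fluctuations of a type. In both directions, a maximization over one input distribution as in \eqref{eq:old} no longer gives the capacity. One has to optimize over the \emph{distribution of the codeword type}, which we call a profile. Our results are the following.
\begin{enumerate}
\item[(R1)] Necessary conditions and sufficient conditions on the profile of reliable codes (Theorem~\ref{th:codes}), and the precision produced by each codeword type, to within $O(n^{-3/4})$ (Theorem~\ref{th:gauss}).
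\item[(R2)] The capacity for every closed $\cT$, when reliability is required on an arbitrarily small neighborhood of $\cT$ (Theorem~\ref{th:main}). Fixed precision needs no further assumption. Precision $\delta/\sqrt n$ needs a full-support assumption, without which we obtain only bounds.
\item[(R3)] The capacity at both precisions for every finite compound channel, with no neighborhood and no support assumption (Theorem~\ref{th:compound}). Formula \eqref{eq:old} is a special case.
\item[(R4)] Two examples in which constant-composition codes fail. The first needs as many codeword types as there are states. The second shows that the reduction in \cite[Theorem 2]{mss}, on which the proof of \eqref{eq:old} rests, does not extend to varying states.
\end{enumerate}

Several tools come from earlier work. The decoder and the counting properties of the codebook are those of Csisz\'ar and Narayan \cite{cn}, adapted to codewords of many types. The symmetrizing attack goes back to Ericson \cite{ericson}, and its form with two kernels is the trans-symmetrizability of Chaudhuri et al.\ \cite{cavc}. Constrained AVCs are also studied, for list decoding, in \cite{zjb}. These papers have no external observer. Constraints averaged over the message are known to affect the $\epsilon$-capacity of random codes \cite{cn0}, and mixtures of type classes improve second-order rates under such constraints \cite{mw}. Here mixing changes the first-order capacity at vanishing error. Finite-blocklength empirical coordination is studied in \cite{mcl} for a different problem, in which a source is described over a noiseless link.

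\section{Preliminaries}

This section fixes the notation and defines symmetrizable pairs, profiles and codes. The standard estimates that we use are collected in Appendix~\ref{app:background}.

The alphabets $\bX,\bS,\bY,\bZ$ are finite and logarithms are natural. We write $\bP(\bX)$ for the set of probability mass functions (PMFs) on $\bX$, $\bP_n(\bX)$ for the types of length-$n$ sequences, and $\bP^e(\bX)=\bigcup_n\bP_n(\bX)$. The type of $\x$ is $P_{\x}$, and an expression such as $I(\x;\y|\s)$ is evaluated at the joint type. The variational distance is $V(P,P')=\sum_a|P(a)-P'(a)|$. We fix a measurable rounding $P\mapsto[P]_n\in\bP_n(\bX)$ with $V(P,[P]_n)\le|\bX|/n$.

Given the input $\x$ and the state sequence $\s$, the receiver and the observer see $(\y,\z)$ with probability $\prod_t p_{Y,Z|X,S}(y_t,z_t|x_t,s_t)$. The marginals of this channel are $J(y|a,s)$ and $W(z|a,s)$. For $q\in\bP(\bS)$, let
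\[
J_q(y|a)=\sum_sq(s)J(y|a,s),\qquad W_q(z|a)=\sum_sq(s)W(z|a,s).
\]
We identify a state $s$ with the point mass at $s$. The output PMF of a channel $A$ with input $P$ is $PA$, and the mutual information is $I(P,A)$.

\begin{definition}[State set]
A state set is a nonempty closed set $\cT\subseteq\bP(\bS)$. Its $\eta$-neighborhood is $\cT^\eta=\{q:\min_{q'\in\cT}V(q,q')\le\eta\}$. We put
\[
I_\cT(P)=\min_{q\in\cT}I(P,J_q),
\]
which is continuous and concave in $P$. The compound channel is the case $\cT=\cT_c$, the set of point masses.
\end{definition}

\begin{definition}[Symmetrizable pair]
A pair $(P,P')$ of PMFs on $\bX$ is $\cT$-symmetrizable if there are channels $A,B$ from $\bX$ to $\bS$ with $P'A\in\cT$, $PB\in\cT$ and
\begin{equation}
\sum_sA(s|a')J(y|a,s)=\sum_sB(s|a)J(y|a',s) \label{eq:sym}
\end{equation}
for all $a,a',y$. It is weakly $\cT$-symmetrizable if the same holds with \eqref{eq:sym} required only when $P(a)P'(a')>0$.
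\end{definition}

\begin{definition}[Profile]
A profile is a Borel probability measure $\mu$ on $\bP(\bX)$. Its rate is $I_\cT(\mu)=\min_{P\in\supp\mu}I_\cT(P)$. It is $\cT$-separated if no pair of points of $\supp\mu$, equal or distinct, is $\cT$-symmetrizable. It is strongly $\cT$-separated if no such pair is weakly $\cT$-symmetrizable.
\end{definition}

The two kinds of separation agree when every PMF in $\supp\mu$ has full support. Both are stable under perturbation.

\begin{lemma}\label{lem:stable}
Let $\mu$ be (strongly) $\cT$-separated with $I_\cT(\mu)>R$. There is $\eta\in(0,1)$ such that every profile $\nu$ supported within distance $2\eta$ of $\supp\mu$ is (strongly) $\cT^\eta$-separated and has $I_{\cT^\eta}(\nu)>R$.
\end{lemma}
\begin{IEEEproof}
The rate bound holds for all small $\eta$ by uniform continuity of $I(P,J_q)$. Suppose that separation fails for a sequence $\eta_k\to0$, with witnesses $(P_k,P_k',A_k,B_k)$. A subsequence converges to some $(P,P',A,B)$ with $P,P'\in\supp\mu$ and $P'A,PB\in\cT$. Equation \eqref{eq:sym} passes to the limit. In the weak case this uses that $P(a)P'(a')>0$ implies $P_k(a)P'_k(a')>0$ for large $k$. Thus $(P,P')$ contradicts the hypothesis.
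\end{IEEEproof}

\begin{definition}[Code]
An $(R,n)$-code consists of $M=\lceil e^{nR}\rceil$ codewords $\x_1,\dots,\x_M\in\bX^n$ and a decoder $\hat m:\bY^n\to\{1,\dots,M\}$. The message is uniform, and $e_n(\s)$ is the average error probability under the state sequence $\s$. The profile $\mu_n$ of the code is the distribution of the type of the transmitted codeword. The code has constant composition if $\mu_n$ is a point mass.
\end{definition}

\begin{definition}[Induced precision]
Fix a target $Q_q\in\bP(\bZ)$ for every $q\in\bP^e(\bS)$. Put
\[
f(\x,\s)=\E\big\{V(Q_{P_\s},P_\z)\,\big|\,\x,\s\big\},\qquad \bar V_n(\s)=\frac1M\sum_{i=1}^Mf(\x_i,\s).
\]
For $P\in\bP_n(\bX)$ and $q\in\bP_n(\bS)$, let $d_n(P,q)$ be the average of $f(\x,\s)$ over all $\x$ of type $P$ and all $\s$ of type $q$.
\end{definition}

The function $f$ is unchanged when $\x$ and $\s$ are permuted together. Hence $d_n(P,q)$ is also the average over either sequence with the other held fixed.

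\section{Codes with Multiple Compositions}

We first treat two preliminary questions: which profiles reliable codes can have, and what precision a codeword of a given type produces.

\begin{theorem}\label{th:codes}
Let $\cT$ be a state set and let $R>0$.
\begin{enumerate}
\item[(a)] Let $\mu$ be strongly $\cT$-separated with $I_\cT(\mu)>R$. There are $(R,n)$-codes such that $e_n(\s)\to0$ uniformly over $P_\s\in\cT$ and, for all large $n$ and all $\s\in\bS^n$,
\begin{equation}
\bar V_n(\s)\le\int d_n([P]_n,P_\s)\,d\mu(P)+\frac1n. \label{eq:codeprec}
\end{equation}
\item[(b)] Suppose that a sequence of $(R,n)$-codes has $e_n(\s)\to0$ uniformly over $P_\s\in\cT^\eta$, for some $\eta>0$. Then every weak limit point $\mu$ of its profiles satisfies $I_\cT(\mu)\ge R$ and is $\cT$-separated. For $\cT=\cT_c$, the inequality $I_\cT(\mu)\ge R$ also holds when $\eta=0$.
\end{enumerate}
\end{theorem}
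\begin{IEEEproof}See Appendix~\ref{app:codes}.\end{IEEEproof}

For $P\in\bP(\bX)$ and $q\in\bP(\bS)$, with $X\sim P$ and $S\sim q$, define
\begin{align}
v_z(P,q)&=PW_q(z)\big(1-PW_q(z)\big)-\Var\big\{W_q(z|X)\big\}-\Var\big\{PW_S(z)\big\},\nonumber\\
\sigma(P,q)&=\sqrt{2/\pi}\,\sum_{z\in\bZ}\sqrt{v_z(P,q)}. \label{eq:sigma}
\end{align}
Appendix~\ref{app:gauss} shows that $v_z\ge0$. The function $\sigma$ is continuous, and $\sigma\le\sqrt{2(|\bZ|-1)/\pi}$ by the Cauchy--Schwarz inequality.

\begin{theorem}\label{th:gauss}
Let $G$ be standard normal and $r_n=4|\bZ||\bS|^{1/4}n^{-3/4}$. For all $n$, $P\in\bP_n(\bX)$ and $q\in\bP_n(\bS)$,
\begin{equation}
\Big|d_n(P,q)-\sum_z\E\big|PW_q(z)-Q_q(z)+\sqrt{v_z(P,q)/n}\;G\big|\Big|\le r_n. \label{eq:gauss}
\end{equation}
In particular,
\begin{equation}
\max\Big\{V(Q_q,PW_q),\frac{\sigma(P,q)}{\sqrt n}\Big\}-r_n\le d_n(P,q)\le V(Q_q,PW_q)+\frac{\sigma(P,q)}{\sqrt n}+r_n. \label{eq:sandwich}
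\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:gauss}.\end{IEEEproof}

\section{Adaptive Interference Coordination}

We now turn to the main problem. For each state type $q\in\bP^e(\bS)$ we are given a target $Q_q$ and two levels $\Delta(q),\delta(q)\in[0,\infty]$. The value $\infty$ means that there is no constraint. No regularity in $q$ is assumed.

\begin{definition}[Achievability]\label{def:ach}
A rate $R>0$ is achievable with tolerance $\eta\ge0$ if there are $(R,n)$-codes and numbers $\epsilon_n\to0$ such that
\begin{align}
e_n(\s)&\le\epsilon_n&&\text{whenever }P_\s\in\cT^\eta,\label{eq:rel}\\
\bar V_n(\s)&\le\min\Big\{\Delta(P_\s)+\epsilon_n,\ \frac{\delta(P_\s)+\epsilon_n}{\sqrt n}\Big\}&&\text{for all }\s\in\bS^n.\label{eq:prec}
\end{align}
\end{definition}

\begin{definition}[Capacity]
The capacity $C(\cT)$ is the supremum of the rates achievable with some tolerance $\eta>0$. The supremum of the rates achievable with $\eta=0$ is $C^0(\cT)$. A supremum or maximum of rates over the empty set is zero.
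\end{definition}

The problem of \cite{mss} is that of finding $C^0(\cT_c)$ when $Q_q=Q$, $\delta\equiv\infty$, and $\Delta$ is finite only at point masses. The closure taken in that paper plays the role of $\epsilon_n$ in \eqref{eq:prec}.

\begin{definition}[Feasible profile]
The common pre-image of the targets with finite $\delta$ is the closed convex set
\[
\mathcal E=\{P\in\bP(\bX):PW_q=Q_q\text{ whenever }\delta(q)<\infty\}.
\]
A profile $\mu$ is feasible if $\supp\mu\subseteq\mathcal E$ and, for every $q\in\bP^e(\bS)$,
\begin{equation}
\int V(Q_q,PW_q)\,d\mu(P)\le\Delta(q),\qquad\int\sigma(P,q)\,d\mu(P)\le\delta(q).\label{eq:feasible}
\end{equation}
\end{definition}

\begin{theorem}\label{th:main}
Let $\cT$ be any state set. If $\mathcal E$ contains a PMF of full support, which is always so when $\delta\equiv\infty$, then
\begin{equation}
C(\cT)=\sup_{\substack{\mu\text{ feasible and}\\ \cT\text{-separated}}}\ \min_{P\in\supp\mu}\ \min_{q\in\cT}\ I(P,J_q).\label{eq:main}
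\end{equation}
Without this assumption, the right side of \eqref{eq:main} is an upper bound on $C(\cT)$, and the same supremum over feasible, strongly $\cT$-separated profiles is a lower bound.
\end{theorem}

\begin{IEEEproof}
\emph{Achievability.} Let $\mu$ be feasible and $0<R<I_\cT(\mu)$. We treat two cases together:
\begin{enumerate}
\item[(i)] $\mu$ is strongly $\cT$-separated;
\item[(ii)] $\mu$ is $\cT$-separated and some $P^*\in\mathcal E$ has full support.
\end{enumerate}
Take $\eta$ from Lemma~\ref{lem:stable}. In case (i), put $\beta=0$ and $P_\beta=P$. In case (ii), fix $0<\beta\le\eta$ and put $P_\beta=(1-\beta)P+\beta P^*$. Let $\nu$ be the image of $\mu$ under $P\mapsto P_\beta$. Since $V(P,P_\beta)\le2\beta$, the lemma shows that $I_{\cT^\eta}(\nu)>R$ and that $\nu$ is strongly $\cT^\eta$-separated. In case (ii) this uses that every $P_\beta$ has full support.

Theorem~\ref{th:codes}(a), applied to $\nu$ and $\cT^\eta$, gives codes that satisfy \eqref{eq:rel}. Let $\omega$ be a nondecreasing modulus of continuity of $\sigma$ in $P$, uniform in $q$. By \eqref{eq:codeprec} and \eqref{eq:sandwich}, for large $n$ and every $\s$, with $q=P_\s$,
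\[
\bar V_n(\s)\le\int V(Q_q,P_\beta W_q)\,d\mu(P)+\frac{\int\sigma(P,q)\,d\mu(P)+\omega(2\beta+|\bX|/n)}{\sqrt n}+r_n+\frac{|\bX|+1}n.
\]
The first integral is at most $\Delta(q)+2\beta$. It is zero if $\delta(q)<\infty$, because $P_\beta\in\mathcal E$. The second integral is bounded and at most $\delta(q)$, and $\sqrt n\,r_n\to0$. In case (i) this proves \eqref{eq:prec}. In case (ii) it proves \eqref{eq:prec} with $\limsup_n\epsilon_n\le2\beta+\omega(3\beta)$. The tolerance $\eta$ does not depend on $\beta$, so letting $\beta$ decrease to zero sufficiently slowly with $n$ shows that $R$ is achievable.

\emph{Converse.} Let $R$ be achievable with tolerance $\eta>0$. Choose a subsequence of the blocklengths $n=k!$ along which $\mu_n$ converges weakly to a profile $\mu$. By Theorem~\ref{th:codes}(b), $\mu$ is $\cT$-separated and $I_\cT(\mu)\ge R$.

Fix $q\in\bP^e(\bS)$. It belongs to $\bP_n(\bS)$ for all large $n$ in the subsequence. Averaging \eqref{eq:prec} over the sequences of type $q$ gives
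\[
\int d_n(P,q)\,d\mu_n(P)\le\min\Big\{\Delta(q)+\epsilon_n,\frac{\delta(q)+\epsilon_n}{\sqrt n}\Big\}.
\]
Insert each of the two lower bounds of \eqref{eq:sandwich} and pass to the limit. The integrands are continuous, so we obtain \eqref{eq:feasible}. If $\delta(q)<\infty$, we also obtain $\int V(Q_q,PW_q)\,d\mu=0$, and hence $PW_q=Q_q$ on $\supp\mu$. Thus $\mu$ is feasible.
\end{IEEEproof}

For the compound channel, the tolerance, the support assumption and separation can all be dropped, and the optimization is finite-dimensional. At a point mass, \eqref{eq:sigma} becomes
\[
\sigma(P,s)=\sqrt{\frac2\pi}\,\sum_z\Big(\sum_aP(a)W(z|a,s)\big(1-W(z|a,s)\big)\Big)^{1/2}.
\]

\begin{theorem}\label{th:compound}
Consider any finite compound channel, with targets $Q_s$ and levels $\Delta_s,\delta_s\in[0,\infty]$ for $s\in\bS$, and no constraint at other state types. Then
\begin{equation}
C^0(\cT_c)=C(\cT_c)=\max\ \min_{1\le i\le|\bS|}\ \min_{s\in\bS}\ I(P_i,J_s).\label{eq:compound}
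\end{equation}
The maximum is over $P_1,\dots,P_{|\bS|}\in\mathcal E$ and probability vectors $(\lambda_1,\dots,\lambda_{|\bS|})$ such that, for every $s$,
\[
\sum_i\lambda_iV(Q_s,P_iW_s)\le\Delta_s,\qquad\sum_i\lambda_i\,\sigma(P_i,s)\le\delta_s.
\]
\end{theorem}

\begin{IEEEproof}
\emph{Achievability.} Suppose that $(P,P')$ is weakly $\cT_c$-symmetrizable, with $P'A$ the point mass at $s$ and $PB$ the point mass at $s'$. Then \eqref{eq:sym} reads $J(\cdot|a,s)=J(\cdot|a',s')$ whenever $P(a)P'(a')>0$. So $J(\cdot|a,s)$ is the same for all $a$ with $P(a)>0$, and $I(P,J_s)=0$. Every profile of positive rate is therefore strongly $\cT_c$-separated. By the lower bound of Theorem~\ref{th:main}, $C(\cT_c)$ is at least the right side of \eqref{eq:compound}. Clearly $C^0\ge C$.

\emph{Converse.} Let $R$ be achievable with $\eta=0$. The preceding converse, with the last sentence of Theorem~\ref{th:codes}(b), gives a feasible $\mu$ with $I_{\cT_c}(\mu)\ge R$. Put $h_s(P)=\sigma(P,s)$ if $\delta_s<\infty$, and $h_s(P)=V(Q_s,PW_s)$ otherwise. For profiles on $\mathcal E$, feasibility is a coordinatewise upper bound on the vector $\int h\,d\mu\in\mathbb R^{|\bS|}$. This vector lies in the convex hull of $h(\supp\mu)$, which is compact. Move it in the direction $-(1,\dots,1)$ until it reaches the boundary of the hull. The point obtained lies in a supporting hyperplane, so by Carath\'eodory's theorem it is a convex combination of $|\bS|$ points $h(P_i)$ with $P_i\in\supp\mu$. These points satisfy the constraints and have $I_{\cT_c}(P_i)\ge R$. The maximum is attained by compactness.
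\end{IEEEproof}

\begin{remark}[Earlier results]
If all $\delta_s=\infty$, we may replace every $P_i$ in \eqref{eq:compound} by $\sum_i\lambda_iP_i$, since $V$ is convex and $I_{\cT_c}$ is concave. Taking $Q_s=Q$ then gives \eqref{eq:old}, and taking $\Delta_s=0$ gives \cite[Theorem 1]{mss}. This averaging step fails for finite $\delta_s$, because $\sigma(\cdot,s)$ is concave. If $\Delta\equiv\delta\equiv\infty$, then \eqref{eq:main} is the supremum of $I_\cT(P)$ over those $P$ for which $(P,P)$ is not $\cT$-symmetrizable. For a cost bound, apart from a boundary case, this is the known formula of \cite{cn}. For a union of two faces of the simplex it is that of \cite{cavc}.
\end{remark}

\begin{remark}[Speed of convergence]
A finite $\delta_s\ge\sqrt{2(|\bZ|-1)/\pi}$ has the same effect in \eqref{eq:compound} as $\Delta_s=0$. Thus every positive rate below the value of \eqref{eq:old} at $\Delta_s=0$ is achievable with precision $O(n^{-1/2})$ in state $s$. Smaller constants can cost rate, and \eqref{eq:compound} gives the exact cost.
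\end{remark}

\begin{remark}[Tolerance]
The equality $C^0=C$ holds for $\cT_c$ by Theorem~\ref{th:compound}, and trivially for $\cT=\bP(\bS)$. For any $\cT$, with the targets and levels fixed, the definitions give $C(\cT^{\lambda})\le C^0(\cT^{\lambda})\le C(\cT^{\lambda'})$ for $0\le\lambda'<\lambda$. By monotonicity, $C^0(\cT^\lambda)=C(\cT^\lambda)$ for all but countably many $\lambda>0$. We do not determine $C^0$ for every state set, nor do we bound the support size of $\mu$ in \eqref{eq:main} in general.
\end{remark}

\section{The Need for Multiple Compositions}

A weak limit of point masses is a point mass. Hence, for constant-composition codes, the converses above hold with $\mu$ restricted to point masses. Two examples show that this restriction can cost the entire capacity.

\begin{example}[Constant state, precision $n^{-1/2}$]
Let $k\ge2$, $\bS=\{1,\dots,k\}$, $\bX=\bS\times\{0,1\}$ and $Y=X$. In state $s$, the input $(j,b)$ gives $Z=b$ if $j\ne s$, and a fair random bit if $j=s$. The target is uniform, $\Delta_s=\infty$, and $\delta_s=\tau\sqrt{2/\pi}$ for all $s$.

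The set $\mathcal E$ is given by $\sum_{j\ne s}\big(P(j,1)-P(j,0)\big)=0$ for all $s$. This forces $P(j,b)=p(j)/2$ for some PMF $p$. Then $\sigma(P,s)=\sqrt{2p(s)/\pi}$ and $I(P,J_s)=\log2+H(p)$. The capacity is zero for $\tau<1/k$, and otherwise
\[
C^0(\cT_c)=\log2+\max\Big\{H(p):\sum_j\sqrt{p(j)}\le k\tau\Big\}.
\]
Indeed, summing the $k$ constraints shows that some $p$ in the mixture has $\sum_j\sqrt{p(j)}\le k\tau$, and this sum is always at least $1$. Conversely, the $k$ cyclic shifts of such a $p$, with equal weights, are feasible.

The capacity rises from $\log2$ at $\tau=1/k$ to $\log(2k)$ at $\tau=1/\sqrt k$. Formula \eqref{eq:old} sees only the latter value. A single composition needs $\max_s\sqrt{p(s)}\le\tau$, so constant-composition codes achieve no positive rate for $\tau<1/\sqrt k$. At $\tau=1/k$, every $p$ of positive weight must be a point mass, and each point mass has weight at most $1/k$. All $k$ of them are needed, so the number $|\bS|$ in Theorem~\ref{th:compound} cannot be reduced.
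\end{example}

\begin{example}[Varying state, fixed precision]
Let $X,S\in\{0,1\}$, $Y=X+S\in\{0,1,2\}$ and $Z=X\oplus S$. Identify $P$ with $p=P(1)$ and $q$ with $t=q(1)$. Fix $0<\theta\le\frac14$ and let $\cT=[\frac12-\theta,\frac12+\theta]$. The target is $Q=(\frac34,\frac14)$. Take $\Delta=\frac12$ for the types in $\cT$, and impose no other constraint.

For $t\in\cT$ we have $PW_q(1)=\frac12-2(p-\frac12)(t-\frac12)\ge\frac14$, so
\[
V(Q,PW_q)=\tfrac12-4\big(p-\tfrac12\big)\big(t-\tfrac12\big).
\]
A profile is therefore feasible exactly when $p$ has mean $\frac12$. Comparing supports in \eqref{eq:sym} for $a\ne a'$ shows that $A$ and $B$ must be the identity, and the identity does satisfy \eqref{eq:sym}. So a profile is $\cT$-separated exactly when its support avoids $[\frac12-\theta,\frac12+\theta]$. The function $I_\cT$ is concave and symmetric about $\frac12$. Placing equal masses at $\frac12\pm\theta'$ and letting $\theta'\downarrow\theta$ in Theorem~\ref{th:main} gives
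\[
C(\cT)=I_\cT\big(\tfrac12+\theta\big)>0.
\]
This tends to $\frac12\log2$ as $\theta\to0$. The only feasible point mass is $p=\frac12$, which is not separated. Hence constant-composition codes achieve no positive rate.

For the compound channel, \cite[Theorem 2]{mss} states that no rate is lost by making the interference type converge in probability to state-dependent targets within the allowed distance of $Q$. Here that would mean precision $\Delta=0$ for some targets with $V(Q,Q_q)\le\frac12$, for the types $q\in\cT$. For $t\ne\frac12$, the equation $PW_q=Q_q$ determines $p$. A feasible profile must then be a point mass, and the bounds on $V(Q,Q_q)$ put it at $p=\frac12$. By Theorem~\ref{th:main}, the capacity of this stricter problem is zero.
\end{example}

\appendices

\section{Proof of Theorem~\ref{th:codes}}\label{app:codes}

\paragraph*{\bf Achievability}
We follow the method of \cite{cn}, with estimates that are uniform over pairs of codeword types. Facts (B1)--(B5) are stated in Appendix~\ref{app:background}, and $|u|^+=\max\{u,0\}$.

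\begin{itemize}
\item \emph{Setup.} Put $\mathcal F_n=\{[P]_n:P\in\supp\mu\}$ and $\rho=(I_\cT(\mu)-R)/2$. There are $\gamma>0$ and $n_0$ such that the following hold for $n\ge n_0$ and all random variables with $P_X,P_{X'}\in\mathcal F_n$ and $P_S,P_{S'}\in\cT$.
\begin{enumerate}
\item[(G1)] If $D(P_{XSY}\|P_X\times P_S\times J)\le\gamma$, then $I(X;Y)\ge R+\rho$.
\item[(G2)] The divergences $D(P_{XX'SY}\|P_X\times P_{X'S}\times J)$ and $D(P_{X'XS'Y}\|P_{X'}\times P_{XS'}\times J)$ are not both at most $2\gamma$. Here $J$ acts on $(X,S)$ in the first and on $(X',S')$ in the second.
\end{enumerate}
To see this, suppose that one of the statements has counterexamples with $\gamma\to0$ and $n\to\infty$, and pass to a convergent subsequence. In the limit the input marginals lie in $\supp\mu$ and the state marginals lie in $\cT$. By Pinsker's inequality, the two arguments of each divergence coincide. For (G1) this gives $I(X;Y)=I(P_X,J_{P_S})\ge R+2\rho$, contradicting continuity. For (G2), put $A=P_{S|X'}$ and $B=P_{S'|X}$, defined arbitrarily at letters of probability zero. Computing $P_{XX'Y}$ from the two factorizations gives \eqref{eq:sym} whenever $P_X(a)P_{X'}(a')>0$. This contradicts strong separation.

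Fix $0<\epsilon<\min\{R,\gamma/3,\rho/3\}$.

\item \emph{Codebook.} Draw the $M$ codewords independently. For each one, draw $P\sim\mu$ and then a uniform sequence of type $[P]_n$. Put $c_n=(n+1)^{|\bX|}$. By (B1), for every fixed sequence $\mathbf u$ and every joint type $P_{XU}$,
\begin{equation}
\Pr\{P_{\x_i,\mathbf u}=P_{XU}\}\le c_ne^{-nI(X;U)}.\label{eq:hit}
\end{equation}
Call the message $i$ \emph{good for} $\s$ if
\begin{equation}
I(\x_i;\s)\le\epsilon\quad\text{and}\quad I(\x_i;\x_j,\s)\le|R-I(\x_j;\s)|^++\epsilon\ \text{ for all }j\ne i.\label{eq:good}
\end{equation}
We claim that, for large $n$, some realization of the codebook has the following properties.
\begin{enumerate}
\item[(C1)] For every $\mathbf u$ in $\bS^n$ or $(\bX\times\bS)^n$ and every joint type $P_{X'U}$, at most $\exp\{n(|R-I(X';U)|^++\epsilon/4)\}$ indices $j$ have $P_{\x_j,\mathbf u}=P_{X'U}$.
\item[(C2)] For every $\s$, at most $Me^{-n\epsilon/3}$ messages are not good for $\s$.
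\item[(C3)] Inequality \eqref{eq:codeprec} holds for every $\s$.
\end{enumerate}
There are only exponentially many choices of sequences and types. It therefore suffices to exclude, for each choice, events of doubly exponentially small probability.

For (C1), apply (B3) with $\alpha=c_ne^{-nI(X';U)}$ and with $b$ equal to the asserted bound. For large $n$ we have $b\ge4M\alpha$ and $b\ge e^{n\epsilon/4}$, as required.

For (C2), property (C1) shows that each joint type with $I(X;S)>\epsilon$ accounts for at most $Me^{-3n\epsilon/4}$ messages. Next fix $\s$ and a joint type $P_{XX'S}$ with $I(X;X'S)>|R-I(X';S)|^++\epsilon$. Let $\mathcal A_i=\{j<i:P_{\x_j,\s}=P_{X'S}\}$. Let $\xi_i$ be the indicator of the event that
\[
|\mathcal A_i|\le e^{n(|R-I(X';S)|^++\epsilon/4)}\quad\text{and}\quad P_{\x_i,\x_j,\s}=P_{XX'S}\text{ for some }j\in\mathcal A_i.
\]
By \eqref{eq:hit}, $\E\{\xi_i|\x_1,\dots,\x_{i-1}\}\le c_ne^{-3n\epsilon/4}$. Apply (B3) with $b=Me^{-n\epsilon/2}\ge e^{n\epsilon/2}$. It gives $\sum_i\xi_i\le Me^{-n\epsilon/2}$ outside an event of doubly exponentially small probability. Under (C1), the bound on $|\mathcal A_i|$ holds for every $i$, so the sum counts all messages that form this joint type with an earlier message. Reversing the order handles $j>i$. Summing over the polynomially many joint types gives (C2).

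For (C3), the variables $f(\x_i,\s)$ are independent, lie in $[0,2]$, and have mean $\int d_n([P]_n,P_\s)\,d\mu$. By (B4), the failure probability is at most $\exp\{-M/(2n^2)\}$. This proves the claim, and we fix such a codebook.

\item \emph{Decoder design.} Given $\y$, say that $\s$ \emph{explains} the message $i$ if $P_\s\in\cT$ and
\[
D(P_{\x_i,\s,\y}\|P_{\x_i}\times P_\s\times J)\le\gamma.
\]
Let $\mathcal L(\y)$ be the set of messages that have an explanation. Accept $i$ if it has an explanation $\s$ with $I(\x_i,\y;\x_j|\s)\le\gamma$ for all $j\in\mathcal L(\y)\setminus\{i\}$. The chain rule gives
\[
D(P_{XX'SY}\|P_X\times P_{X'S}\times J)=D(P_{XSY}\|P_X\times P_S\times J)+I(XY;X'|S).
\]
So two accepted messages, together with their explanations, would violate (G2). The decoder outputs the accepted message if there is one, and the message $1$ otherwise.

\item \emph{Performance analysis.} Fix $\s$ with $P_\s\in\cT$, and let a message $i$ that is good for $\s$ be sent. An error requires one of two events.

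The first is that $\s$ does not explain $i$. The divergence concerned equals $I(X;S)+D(P_{Y|XS}\|J|P_{XS})$ for the joint type of $(\x_i,\s,\y)$. By \eqref{eq:good} and (B2), each joint type causing this event has probability at most $e^{-n(\gamma-\epsilon)}\le e^{-n\epsilon}$.

The second is that $I(\x_i,\y;\x_j|\s)>\gamma$ for some $j\in\mathcal L(\y)\setminus\{i\}$. By (G1) and \eqref{eq:good}, the joint type $P_{XX'SY}$ of $(\x_i,\x_j,\s,\y)$ then satisfies
\[
I(XY;X'|S)>\gamma,\qquad I(X';Y)\ge R+\rho,\qquad I(X;X'|S)\le|R-I(X';S)|^++\epsilon.
\]
Fix such a type. For one index $j$, it arises from at most $e^{nH(Y|XX'S)}$ sequences $\y$, each of probability at most $e^{-nH(Y|XS)}$. By (C1) with $\mathbf u=(\x_i,\s)$, it arises for some $j$ with probability at most $e^{-n\kappa}$, where
\begin{align*}
\kappa&=I(X';Y|XS)-|R-I(X';XS)|^+-\epsilon/4\\
&=I(X';XSY)-\max\{R,I(X';XS)\}-\epsilon/4.
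\end{align*}
If $I(X';S)\ge R$, then $I(X;X'|S)\le\epsilon$, and the first expression gives
\[
\kappa=I(XY;X'|S)-I(X;X'|S)-\epsilon/4\ge\gamma-2\epsilon>\epsilon.
\]
If $I(X';S)<R$, then $I(X';XS)=I(X';S)+I(X;X'|S)\le R+\epsilon$, and the second expression gives $\kappa\ge\rho-2\epsilon>\epsilon$.

Summing over joint types and using (C2), we get $e_n(\s)\le e^{-n\epsilon/3}+2(n+1)^{|\bX|^2|\bS||\bY|}e^{-n\epsilon}$. This proves part (a).
\end{itemize}

\paragraph*{\bf Converse}
Work along a subsequence on which $\mu_n\to\mu$. For $P\in\supp\mu$ and $r>0$, let
\[
\mathcal M(P,r)=\{i:V(P_{\x_i},P)<r\}.
\]
The open ball of radius $r$ about $P$ has positive $\mu$-measure. Hence $|\mathcal M(P,r)|\ge cM$ for some $c>0$ and all large $n$. The average error probability over $\mathcal M(P,r)$ is then at most $e_n(\s)/c$. This has the following consequence.
\begin{enumerate}
\item[($*$)] Let the message be uniform on $\mathcal M(P,r)$. Let the state sequence be random and independent of the message, with $\Pr\{P_\s\in\cT^\eta\}\to1$. Then the error probability tends to zero.
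\end{enumerate}

To bound the rate, fix $q\in\cT$ and draw the states i.i.d.\ from $q$. The channel becomes the memoryless channel $J_q$, and ($*$) applies by the law of large numbers. If $q$ is a point mass, it applies even with $\eta=0$. Let $\bar P_n$ be the average codeword type over $\mathcal M(P,r)$, so that $V(\bar P_n,P)\le r$. Fano's inequality, memorylessness and concavity give
\[
nR+\log c\le I(X^n;Y^n)+o(n)\le\sum_{t=1}^nI(X_t;Y_t)+o(n)\le nI(\bar P_n,J_q)+o(n).
\]
Letting $n\to\infty$ and then $r\to0$ yields $R\le I(P,J_q)$. Thus $I_\cT(\mu)\ge R$.

To prove separation, suppose that $P,P'\in\supp\mu$ are $\cT$-symmetrizable by $(A,B)$. Let $m$ and $m'$ be independent and uniform on $\mathcal M(P,\eta/2)$ and $\mathcal M(P',\eta/2)$. In a first experiment, send $\x_m$ and generate $\s$ by passing $\x_{m'}$ through the memoryless channel $A$. Given $m'$, the type $P_\s$ has mean $P_{\x_{m'}}A$, which is within $\eta/2$ of $P'A\in\cT$. Each of its entries has variance at most $1/n$. By Chebyshev's inequality and ($*$), $\Pr\{\hat m(\y)=m\}\to1$.

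In a second experiment, send $\x_{m'}$ and generate $\s$ by passing $\x_m$ through $B$. In the same way, $\Pr\{\hat m(\y)=m'\}\to1$. By \eqref{eq:sym}, the triple $(m,m',\y)$ has the same distribution in the two experiments. Hence $\Pr\{m=m'\}\to1$. This is impossible, since $\Pr\{m=m'\}\le1/(cM)\to0$. Part (b) follows.

\section{Proof of Theorem~\ref{th:gauss}}\label{app:gauss}

We couple a randomly permuted state sequence with an i.i.d.\ one, in the manner of H\'ajek \cite{hajek}. The double centering below is that of Hoeffding's combinatorial central limit theorem \cite{hoeffding}.

Fix $z\in\bZ$. Put $w_1(a)=W_q(z|a)$, $w_2(s)=PW_s(z)$, $\bar w=PW_q(z)$, and
\[
F(a,s,u)=\mathbf 1\{u\le W(z|a,s)\}-w_1(a)-w_2(s)+\bar w\in[-2,2].
\]
Let $X\sim P$, $S\sim q$ and $U$ uniform on $[0,1]$ be independent. Then
\begin{equation}
\E F(a,S,U)=0\ \text{ for all }a,\qquad\E F(X,s,U)=0\ \text{ for all }s.\label{eq:center}
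\end{equation}
So $F(X,S,U)$, $w_1(X)-\bar w$ and $w_2(S)-\bar w$ are orthogonal. Their sum is a centered Bernoulli variable with parameter $\bar w$. Hence $\E F(X,S,U)^2=v_z(P,q)$. This holds for arbitrary PMFs $P,q$ and proves $v_z\ge0$.

Now let $P,q$ be $n$-types, and fix $\x$ of type $P$. Draw $n$ states i.i.d.\ from $q$. By a fixed rule, change the smallest possible number $K$ of them to obtain a sequence of type $q$. Since $K$ is half the sum of the absolute deviations of the letter counts from their means,
\[
\E K\le\tfrac12\sum_s\sqrt{nq(s)}\le\tfrac12\sqrt{n|\bS|}.
\]
Apply the same independent uniform permutation to the original and the changed sequence, and call the results $\tilde\s$ and $\s$. Then $\tilde\s$ is i.i.d.\ and $\s$ is uniform among the sequences of type $q$. With $U_1,\dots,U_n$ uniform on $[0,1]$ and independent of each other and of everything else, put
\[
\Sigma=\sum_tF(x_t,s_t,U_t),\qquad\tilde\Sigma=\sum_tF(x_t,\tilde s_t,U_t).
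\]
We have $\sum_tw_1(x_t)=\sum_tw_2(s_t)=n\bar w$. Therefore $\Sigma$ has the distribution of $n(P_\z(z)-\bar w)$, where $\z$ is the observer's output for $(\x,\s)$.

Condition on the two sequences before the permutation. The changes then land at $K$ positions $T_1,\dots,T_K$, drawn uniformly without replacement, and
\[
\Sigma-\tilde\Sigma=\sum_{l=1}^K\psi_l(x_{T_l},U_{T_l}).
\]
Here each $\psi_l(a,u)$ is a fixed difference $F(a,s,u)-F(a,\tilde s,u)$. The terms $w_1(a)$ and $\bar w$ cancel, so $|\psi_l|\le2$. Put $\bar\psi_l(a)=\E\psi_l(a,U)$. By \eqref{eq:center}, $\sum_t\bar\psi_l(x_t)=0$. For $l\ne l'$, the expected product of the two terms is thus
\[
\frac1{n(n-1)}\sum_{t\ne t'}\bar\psi_l(x_t)\bar\psi_{l'}(x_{t'})=-\frac1{n(n-1)}\sum_t\bar\psi_l(x_t)\bar\psi_{l'}(x_t)\le\frac4{n-1}.
\]
Since $K\le n$, the cross terms contribute at most $4K$ to the conditional second moment of $\Sigma-\tilde\Sigma$, and so do the squares. It follows that
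\[
\E|\Sigma-\tilde\Sigma|\le\sqrt{8\,\E K}\le2(n|\bS|)^{1/4}.
\]

The terms of $\tilde\Sigma$ are independent, centered by \eqref{eq:center}, and bounded by $2$. Their variances sum to $nv_z$. By (B5), for every real $h$,
\[
\big|\E|h+\tilde\Sigma|-\E|h+\sqrt{nv_z}\,G|\big|\le2.
\]
This is trivially true also when $v_z=0$. Take $h=n(\bar w-Q_q(z))$, combine the last two bounds, divide by $n$ and sum over $z$. The total error is at most $|\bZ|\big(2(n|\bS|)^{1/4}+2\big)/n\le r_n$, which proves \eqref{eq:gauss}. Finally, zero is both the mean and a median of $G$, so for $\tau\ge0$
\[
\max\{|h|,\tau\sqrt{2/\pi}\}\le\E|h+\tau G|\le|h|+\tau\sqrt{2/\pi}.
\]
This gives \eqref{eq:sandwich}.

\section{Additional Mathematical Background}\label{app:background}

Facts (B1) and (B2), and Pinsker's inequality $V(P,P')^2\le2D(P\|P')$, can be found in \cite{ck}.
\begin{enumerate}
\item[(B1)] There are at most $(n+1)^{|\bX|}$ types of length $n$ on $\bX$. The class of a type $P_X$ has at least $(n+1)^{-|\bX|}e^{nH(X)}$ elements. For fixed $\mathbf u$, at most $e^{nH(X|U)}$ sequences $\x$ satisfy $P_{\x,\mathbf u}=P_{XU}$.

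\item[(B2)] If $(\x,\s,\y)$ has joint type $P_{XSY}$, then the probability of $\y$ given $(\x,\s)$ is $\exp\{-n(H(Y|XS)+D(P_{Y|XS}\|J|P_{XS}))\}$. All such $\y$ together have probability at most $\exp\{-nD(P_{Y|XS}\|J|P_{XS})\}$.

\item[(B3)] Let $\xi_1,\dots,\xi_M$ be indicators adapted to a filtration, each with conditional mean at most $\alpha$ given the past. If $b\ge4M\alpha$, then $\Pr\{\sum_i\xi_i\ge b\}\le e^{-b/2}$. Indeed, successive conditioning gives $\E\exp\{\sum_i\xi_i\}\le(1+(e-1)\alpha)^M\le e^{2M\alpha}$, and Markov's inequality applies.

\item[(B4)] (Hoeffding's inequality.) The average of $M$ independent variables in $[0,2]$ exceeds its mean by $u>0$ or more with probability at most $e^{-Mu^2/2}$.

\item[(B5)] (Goldstein \cite{goldstein}.) Let $\zeta_1,\dots,\zeta_n$ be independent and centered, with total variance $\tau^2>0$. The $L^1$ distance between the distribution functions of $\sum_t\zeta_t/\tau$ and $G$ is at most $\tau^{-3}\sum_t\E|\zeta_t|^3$. Equivalently, for every $1$-Lipschitz function $\phi$,
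\[
\Big|\E\phi\Big(\sum_t\zeta_t\Big)-\E\phi(\tau G)\Big|\le\tau^{-2}\sum_t\E|\zeta_t|^3.
\]
\end{enumerate}

\end{document}
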